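# Beyond the Product Rate in Semi-Supervised Inference for the Mean: A Sharp Hierarchy under Decaying Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference for a mean when labels are missing at random and the expected number of labels, $\bar n$, may be a vanishing fraction of the sample size $N$. The doubly robust estimator of Zhang, Chakrabortty and Bradic is asymptotically normal if its outcome and propensity errors satisfy $r_\mu r_e=o(\bar n^{-1/2})$. We show that this condition is the first level of a hierarchy. Given black-box nuisance estimates and $d\le N^{1-c}$ sub-Gaussian features, we construct, for every $L\ge0$, an estimator whose bias is of order $r_\mu(r_e^{L+1}+\delta_e)$. Here $\delta_e\le r_e$ is the propensity error that the features cannot represent. The number of features may be polynomially larger than the number of labels. We obtain the limiting distribution and confidence intervals. For Gaussian covariates we prove a matching minimax lower bound in every such dimension. When the bias at the optimal level is negligible, the bound is sharp including its constant, and the minimax variance is $\bar n^{-1}\sum_{j\le L}(d/\bar n)^j/j!$.

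## 1 Introduction

In semi-supervised (SS) problems, covariates $X\in\mathbb R^p$ are recorded for everyone and the outcome $Y$ only for a few. We observe $N$ independent copies of $(R,RY,X)$, where $R$ indicates a label, and wish to estimate $\theta_0=\mathbb E(Y)$. The propensity score (PS) $\pi(X)=\mathbb P(R=1\mid X)$ may depend on $N$, and $\bar\pi_N=\mathbb E(R)$ may tend to zero.

Zhang, Chakrabortty and Bradic [1] analysed a doubly robust SS (DRSS) estimator in this setting. Write $m(X)=\mathbb E(Y\mid X)$ and $a_N^{-1}=\mathbb E\{1/\pi(X)\}$. Their main result, Theorem 3.2, gives asymptotic normality provided that
$$r_\mu r_e=o\{(Na_N)^{-1/2}\},\qquad r_\mu=\|\hat m-m\|_2,\quad r_e=\|1-\pi/\hat\pi\|_2. \tag{1.1}$$
If the outcome model is misspecified, their bound contains the term $r_e$.

**The role of the unlabeled data.** Both nuisance functions are learned at rates set by the number of labels, so (1.1) does not become easier as unlabeled data accumulate. These data do reveal how a change in the log-odds of labeling would change the covariate moments of the labeled sample. This relation can be inverted to any fixed order, even with more moments than labels. We determine how much bias each order removes and how much variance it must add.

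### 1.1 Related literature

Efficiency under decaying overlap is studied in [2, 3]. The inference results of [3] extend [1] to general targets and keep a product-type condition. The product $r_\mu r_e$ cannot be improved when only the two error radii are known [4, 5], so any improvement must use further structure. Under sparsity, the condition can be relaxed if one nuisance has sparsity below roughly $\sqrt{\bar n}/\log p$. See [6] for decaying overlap and [7, 8] under positivity. Improvements that separate the approximation and stochastic errors of a learner are obtained in [9, 10], chiefly for partially linear models.

The closest method is that of higher-order influence functions, due to Robins and coauthors [11, 12]. Under positivity, their estimator of order $L+1$ multiplies the product bias by the $L$th power of the error of a density estimate. With $d$ basis functions and $n$ observations, its variance is of order $n^{-1}\max(1,d/n)^L$. The shape of our upper bound, and the use of $U$-statistics to obtain it, are theirs. Versions that avoid density estimation take $d=o(n)$ [13, 14]. Recent related corrections include [15, 16]. We correct the log-odds, need no density estimate, and allow decaying overlap and $d\gg\bar n$. We also find the exact variance and prove that each level is optimal.

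For dimension proportional to the sample size, [17] finds variance inflation for the doubly robust estimator, [18] obtains consistency, and [19] obtains root-$n$ inference. These papers use parametric outcome models and mainly Gaussian designs. Our outcome regression has no parametric form.

### 1.2 Our contributions

**A hierarchy of rate conditions.** Theorem 3.1 replaces $r_\mu r_e$ by $r_\mu(\delta_e+r_e^{L+1})$, and $L=0$ gives the DRSS estimator. The features need only be sub-Gaussian, and their law is unknown. If $d=o(\bar n)$, the asymptotic variance does not increase. If $d=O(\bar n)$, the rate remains $\bar n^{-1/2}$. For larger $d$, the estimator is normal at an explicit slower rate. One plug-in interval covers all three cases (Theorem 3.2).

**Optimality of every level.** Theorem 4.1 gives the minimax rate as a function of $(r_\mu,r_e,\delta_e,d,\bar n)$ in a Gaussian model. It also gives the exact constant when one level has negligible bias and the preceding level is insufficient. In particular, it identifies when the product rate is optimal.

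### 1.3 Organization

Section 2 states the assumptions. Section 3 defines the estimators and gives their asymptotic theory. Section 4 treats optimality, and Section 5 discusses limitations. All proofs are in the Appendix.

### 1.4 Notation

We write $\|\cdot\|_q$ for the $L_q$ norm of a random variable, $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm of a tensor. The coefficient of $z^j$ in a power series $f$ is $[z^j]f$. Positive constants $c,C,C_q$ do not depend on $N$. The letter $G$ denotes a standard normal variable, and $\mathcal H_j$ are the orthonormal Hermite polynomials. Finally,
$$\bar n=N\bar\pi_N,\qquad \kappa=d/\bar n,\qquad \mathcal E_L(x)=\sum_{j=0}^L\frac{x^j}{j!},\qquad v_L^2=\frac{\mathcal E_L(\kappa)}{\bar n}.$$

## 2 Problem setup

Let $\varepsilon=Y-m(X)$ and $\sigma^2(X)=\mathbb E(\varepsilon^2\mid X)$. The pilot estimates $\hat m$ and $\hat\pi$ are arbitrary, but are fitted on independent data and treated as fixed. Write $o=\pi/(1-\pi)$ and $\hat o=\hat\pi/(1-\hat\pi)$ for the odds. Choose features $\Phi=\phi(X)\in\mathbb R^d$, for example $(1,X^T)^T$, and put $H=\mathbb E\{(1-R)\hat o\,\Phi\Phi^T\}$.

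**Assumption 2.1 (Ignorability and moments).** $R\perp Y\mid X$, $\sigma^2(X)\ge c$, $\mathbb E(|\varepsilon|^{2+c}\mid X)\le C$ and $\|m-\theta_0\|_{2+c}\le C$. Moreover, $c_\mu:=\|\hat m-m\|_{2+c}\le C$.

**Assumption 2.2 (Decaying overlap).** $\bar\pi_N\le1/2$ and $\bar n\to\infty$. For each $q$, the variables $o/\bar\pi_N$, $\hat o/\bar\pi_N$ and their reciprocals have $L_q$ norms at most $C_q$.

**Assumption 2.3 (Features).** $\mathbb E(\Phi\Phi^T)$ is invertible, $\|b^T\Phi\|_{\psi_2}\le C\|b^T\Phi\|_2$ for all $b$, and $d\le N^{1-c}$. For a fixed integer $J$, a symmetric pilot matrix $\Omega$ satisfies $\|H^{1/2}\Omega H^{1/2}-I\|\le N^{-1/(2J)}$.

Assumption 2.2 implies $Na_N\asymp\bar n$. It allows unbounded covariates and holds in the offset logistic model of [1] with a sub-Gaussian design.

Let $\pi_\beta$ be the PS with odds $\hat o\exp(\beta^T\Phi)$. Define
$$\delta_e=\min\big\{\|1-\pi/\pi_\beta\|_2:\ \|\beta^T\Phi\|_2\le C\big\}.$$
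Taking $\beta=0$ shows that $\delta_e\le r_e$. If the true and pilot scores are both offset logistic in $\Phi$, with an intercept and bounded coefficients, then $\delta_e=0$.

**Remark 2.1 (Obtaining the pilots).** Our proofs use finitely many moments, so by conditioning, the bounds on the pilots need only hold in probability. The pilots can be fitted on held-out fractions $1/\log\bar n$ of the sample.

The condition on $\Omega$ is then no further restriction. For $N'$ i.i.d. isotropic vectors $B_i$, the expected operator-norm error of the sample second moment is at most $\max(s,s^2)$, where $s=C\{\mathbb E\max_i\|B_i\|^2\log N'/N'\}^{1/2}$ [20, Theorem 5.48]. Here $\mathbb E\max_i\|B_i\|^2\le C_qdN^{1/q}$ for every $q$. Inverting a held-out sample version of $H$ therefore gives error $O_p(N^{-c/3})$, and any $J>3/(2c)$ suffices.

## 3 Higher-order semi-supervised inference

### 3.1 The estimator of level $L$

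We would like to correct the pilot by the solution $\beta$ of the calibration equation [21, 22]
$$\mathbb E\{(1-R)\hat o\,e^{\beta^T\Phi}\Phi\}=\mathbb E(R\Phi).$$
When $d\gtrsim\bar n$, the sample solution is too noisy to substitute. We instead expand $e^{-\beta^T\phi(x)}$ in the discrepancy between the two sides at $\beta=0$, and estimate the expansion without bias.

Let $\Gamma=\sum_{s=0}^{J-1}(I-\Omega H)^s\Omega$, a polynomial in $H$ that approximates $H^{-1}$. Define
$$\beta_1=\Gamma\,\mathbb E[\{R-(1-R)\hat o\}\Phi],\qquad
\beta_j=-\Gamma\,\mathbb E\Big[(1-R)\hat o\,\Phi\,[z^j]\exp\Big(\sum_{k<j}z^k\beta_k^T\Phi\Big)\Big]\quad(j\ge2), \tag{3.1}$$
and
$$\omega_L(x)=\sum_{j=0}^L[z^j]\exp\Big\{-\sum_{k=1}^Lz^k\beta_k^T\phi(x)\Big\}. \tag{3.2}$$

Expand (3.1) and (3.2), and write each expectation, including each factor $H$, as an integral over its own copy of $O=(R,X)$. This gives
$$\omega_L(x)=\sum_T c_T\,\mathbb E K_T(x;\cdot).$$
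The sum is over finitely many rooted trees with at most $L$ leaves, and the coefficients depend only on $(L,J)$. The root carries $x$, and every other vertex carries an independent copy of $O$. The kernel $K_T$ is the product of

* $R_v-(1-R_v)\hat o(X_v)$ for each leaf $v$;
* $(1-R_v)\hat o(X_v)$ for each internal vertex $v$;
* $\Phi_v^T\Omega\Phi_{v'}$ for each edge $vv'$.

The root counts as neither a leaf nor an internal vertex.

Let $\hat\omega_i$ be obtained by setting $x=X_i$ and replacing each $\mathbb EK_T$ by its average over all assignments of distinct observations, other than $i$, to the non-root vertices. The estimator is
$$\hat\theta_L=\frac1N\sum_{i=1}^N\Big[\hat m(X_i)+R_i\hat W_i\{Y_i-\hat m(X_i)\}\Big],\qquad \hat W_i=1+\frac{\hat\omega_i}{\hat o(X_i)}. \tag{3.3}$$
For $L=0$ we have $\hat W_i=1/\hat\pi(X_i)$, which gives the DRSS estimator. For $L=J=1$,
$$\hat\omega_i=1-\frac1{N-1}\sum_{l\ne i}\Phi_i^T\Omega\Phi_l\{R_l-(1-R_l)\hat o(X_l)\}.$$

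### 3.2 Asymptotic properties

Define the population leverage and the variance of level $L$ by
$$\ell(X)=\Phi^T\{N\,\mathbb E(R\Phi\Phi^T)\}^{-1}\Phi,\qquad
V_{N,L}=\operatorname{Var}\{m(X)\}+\mathbb E\Big[\frac{\sigma^2(X)}{\pi(X)}\,\mathcal E_L\{\ell(X)\}\Big].$$
Note that $\mathbb E\{\ell(X)\mid R=1\}=\kappa$, and that $V_{N,0}$ is the asymptotic variance in [1].

**Theorem 3.1.** Let Assumptions 2.1–2.3 hold and fix $L\ge0$. Then $V_{N,L}/N\asymp v_L^2$ and
$$\hat\theta_L-\theta_0=\frac1N\sum_{i=1}^N\{m(X_i)-\theta_0+R_i\hat W_i\varepsilon_i\}+O_p\big\{c_\mu v_L+r_\mu(\delta_e+r_e^{L+1})\big\}. \tag{3.4}$$

(a) Suppose that $c_\mu\to0$, $r_e\to0$ and
$$r_\mu(\delta_e+r_e^{L+1})=o(v_L). \tag{3.5}$$
Then $(N/V_{N,L})^{1/2}(\hat\theta_L-\theta_0)\to_d\mathcal N(0,1)$.

(b) Whether or not the pilots are consistent,
$$\hat\theta_L-\theta_0=O_p\{v_L+r_\mu(\delta_e+r_e^{L+1})\}.$$

**Remark 3.1 (Comparison with the product rate).** Condition (1.1) implies (3.5) for every $L$, and (3.5) at one level implies it at all higher levels. If $d=O(\bar n)$, then $v_L\asymp(Na_N)^{-1/2}$. If $d=o(\bar n)$, then also $V_{N,L}/V_{N,0}\to1$. Under a misspecified outcome model, part (b) replaces the term $r_e$ of [1] by $\delta_e+r_e^{L+1}$.

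**Remark 3.2 (The offset logistic model).** Take $\Phi=(1,X^T)^T$ with $p\le N^{1-c}$, and use the penalized logistic fit of [1] as the pilot. Then $\delta_e=0$, and $r_e^2$ is of order $s_\pi\log p/\bar n$, up to the holdout fraction. With a sparse linear outcome, (1.1) requires $s_ms_\pi\log^2p=o(\bar n)$, where $s_m$ and $s_\pi$ are the two sparsity levels.

In contrast, part (a) applies for a large enough fixed $L$ whenever $s_\pi\log p\le\bar n^{1-c}$ and $c_\mu\to0$, however slowly. For $p=O(\bar n)$, this gives root-$\bar n$ inference with both sparsity levels nearly linear in $\bar n$.

### 3.3 Asymptotic variance estimation

The usual plug-in formula captures the extra variance. Put
$$\hat V_L=\frac1N\sum_{i=1}^N\big[\hat m(X_i)+R_i\hat W_i\{Y_i-\hat m(X_i)\}-\hat\theta_L\big]^2.$$

**Theorem 3.2.** Under the conditions of Theorem 3.1(a), $\hat V_L/V_{N,L}\to_p1$. Hence the Wald interval centered at $\hat\theta_L$ with standard error $(\hat V_L/N)^{1/2}$ has asymptotically nominal coverage.

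## 4 Minimax optimality

Let $\Phi=(1,X^T)^T$, $d=p+1\le N^{1-c}$, $\hat m\equiv0$ and $\hat\pi\equiv\bar\pi_N$. In this section $r_\mu,r_e,\delta_e$ denote given radii satisfying
$$\bar n^{-1/2}\le r_\mu\to0,\qquad 0\le\delta_e\le r_e\le\bar n^{-c}.$$
Let $\mathcal P_N$ consist of the laws that satisfy Assumptions 2.1–2.3, with fixed and sufficiently generous constants, and for which

* $\mathbb P(R=1)=\bar\pi_N$ and $X\mid R=0\sim\mathcal N(0,I_p)$;
* $\sigma^2(X)\le1$ and $\|\hat m-m\|_4\le r_\mu$;
* the two PS errors are at most $r_e$ and $\delta_e$.

Here $H$ is known, so we take $\Omega=H^{-1}$. Let $L_*$ be the largest $L$ with $r_\mu r_e^L\ge v_L$. It is bounded in $N$. Put
$$\mathfrak r_N=v_{L_*}+r_\mu(\delta_e+r_e^{L_*+1})\ \asymp\ r_\mu\delta_e+\min_{L\ge0}\,(v_L+r_\mu r_e^{L+1}).$$
The equivalence holds because $v_L$ increases and $r_\mu r_e^L$ decreases with $L$.

**Theorem 4.1.** In the following, infima are over all estimators $\hat\theta$.

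(a) Uniformly over $\mathcal P_N$, $\hat\theta_{L_*}-\theta_0=O_p(\mathfrak r_N)$. Conversely, for some $c'>0$,
$$\liminf_{N\to\infty}\ \inf_{\hat\theta}\sup_{\mathcal P_N}\mathbb P(|\hat\theta-\theta_0|\ge c'\mathfrak r_N)\ge1/5.$$

(b) Suppose that, for a fixed $L$, condition (3.5) holds and $v_L=o(r_\mu r_e^L)$. Then for every $B>0$,
$$\lim_{N\to\infty}\ \inf_{\hat\theta}\sup_{\mathcal P_N}\mathbb E\min\{(\hat\theta-\theta_0)^2/v_L^2,\,B\}=\mathbb E\min(G^2,B),$$
and $\hat\theta_L$ attains the limit.

**Remark 4.1 (When the product rate is optimal).** The DRSS bound $\bar n^{-1/2}+r_\mu r_e$ has the minimax order if and only if
$$r_\mu r_e=O\big(\bar n^{-1/2}+\sqrt d/\bar n+r_\mu\delta_e\big).$$
The case $\delta_e=r_e$ recovers the structure-agnostic rate of [4, 5].

**Example 4.1.** Let $\delta_e=0$.

* If $d\sim\bar n$ and $r_\mu=r_e=\bar n^{-1/7}$, the DRSS bound is $\bar n^{-2/7}$. Level $2$ is optimal, and the minimax variance is $2.5/\bar n$.
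* If $d\sim\bar n^{1.1}$ and $r_\mu=r_e=\bar n^{-1/8}$, the DRSS bound is $\bar n^{-1/4}$. Level $2$ is again optimal, with standard deviation $\bar n^{-2/5}/\sqrt2$.

## 5 Discussion

With enough unlabeled data, each extra power of the propensity error in the bias costs one more term of the exponential series in the variance. Theorem 4.1 shows that this cost cannot be reduced.

The results have some limits. Our moment assumptions are stronger than those of the general theorem in [1], and they exclude $a_N=o(\bar\pi_N)$. The lower bound is proved for Gaussian covariates and constant pilots, so we do not claim that $V_{N,L}$ is optimal at every design. The estimator is a $U$-statistic of fixed order and can be computed in polynomial time, but direct computation is expensive unless $L$ and $J$ are small. We have not studied its finite-sample performance or a data-driven choice of $L$.

## Appendix A: Proofs of the main results

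### A.1 Auxiliary lemmas

Call a nonnegative variable *moderate* if each of its moments is bounded in $N$. By Assumption 2.2, the variables $\pi/\bar\pi_N$, $\hat o/\bar\pi_N$, $1-\pi$ and their reciprocals are moderate. So is $\pi/\hat\pi$, and hence $r_e\le C$. If $f$ and $1/f$ are moderate, then
$$\mathbb E\{f(b^T\Phi)^2\}\asymp\mathbb E(b^T\Phi)^2. \tag{A.1}$$
The upper bound is Hölder's inequality. The lower bound follows from $(\mathbb E|b^T\Phi|)^2\le\mathbb E\{f(b^T\Phi)^2\}\,\mathbb E(1/f)$ and the equivalence of the moments of $b^T\Phi$.

We use the normalized variables
$$Z=(H/\bar\pi_N)^{-1/2}\Phi,\qquad A=(1-R)\hat o/\bar\pi_N,\qquad \Delta=R/\bar\pi_N-A,\qquad \mu=\mathbb E(\Delta Z).$$
From now on, $\Omega$ and $\Gamma$ stand for $H^{1/2}\Omega H^{1/2}$ and $H^{1/2}\Gamma H^{1/2}$, and coefficient vectors refer to $Z$. A tree has as many edges as non-root vertices. Hence $K_T$ is the product of $\Delta_v$ over leaves, $A_v$ over internal vertices, and $Z_v^T\Omega Z_{v'}$ over edges.

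By (A.1), $Z$ is sub-Gaussian. Thus $\|Z\|^2/d$ is moderate, as is $e^{b^TZ}$ for bounded $b$. Direct calculation gives
$$\mathbb E(AZZ^T)=I,\qquad \|\Gamma-I\|=\|(I-\Omega)^J\|\le N^{-1/2},\qquad \mathbb E(\Delta\mid X)=\frac{\hat o}{\bar\pi_N}\Big(\frac\pi{\hat\pi}-1\Big).$$
Consequently,
$$\|\mu\|+\|\mathbb E(RZZ^T)/\bar\pi_N-I\|\le Cr_e. \tag{A.2}$$

**Lemma A.1 (Bias).** For every function $g$ of $X$,
$$\big|\mathbb E[\{R(1+\omega_L/\hat o)-1\}g]\big|\le C\|g\|_2(\delta_e+r_e^{L+1}+N^{-1/2}).$$

*Proof.* By (A.2) and induction in (3.1), $\|\beta_j\|\le Cr_e^j$. Put $\bar\beta=\sum_{j=1}^L\beta_j$. Taylor's theorem for $z\in[0,1]$ and Hölder's inequality give
$$\Big\|e^{\pm\bar\beta^TZ}-\sum_{j\le L}[z^j]\exp\Big(\pm\sum_{k=1}^Lz^k\beta_k^TZ\Big)\Big\|_q\le C_qr_e^{L+1}. \tag{A.3}$$
Define
$$\Psi(b)=\mathbb E\{AZ(e^{b^TZ}-1)\}-\mu=\mathbb E\Big\{\frac{\hat o\,e^{b^TZ}}{\bar\pi_N}\Big(1-\frac{\pi}{\pi_b}\Big)Z\Big\}.$$
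Insert (A.3) into the first expression at $b=\bar\beta$. The coefficient of $z$ contributes $\Gamma\mu$. By (3.1), each coefficient with $2\le j\le L$ contributes $I-\Gamma$ times a bounded vector. Thus $\|\Psi(\bar\beta)\|\le C(r_e^{L+1}+N^{-1/2})$. For $L=0$ this is immediate from (A.2).

If $\beta$ attains $\delta_e$, the second expression gives $\|\Psi(\beta)\|\le C\delta_e$. By (A.1), the Jacobian of $\Psi$ is at least $cI$ on bounded sets. Therefore $\|\bar\beta-\beta\|\le C(\delta_e+r_e^{L+1}+N^{-1/2})$. By (A.3), the same bound holds for $\|\omega_L-e^{-\beta^TZ}\|_4$. The expectation in the lemma equals
$$\mathbb E\{g(\pi/\pi_\beta-1)\}+\mathbb E\{g(\pi/\hat o)(\omega_L-e^{-\beta^TZ})\},$$
and Hölder's inequality completes the proof. ∎

For the next lemma, let the root carry its own observation $O_0$, and put $K_T^g=R_0g(X_0)K_T/\hat o(X_0)$. Call $T$ *branched* if some internal vertex has at least two children.

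**Lemma A.2 (Tree kernels).** Let $S$ be a nonempty set of vertices, of which $s_0$ are internal and $s_1$ are the root or leaves. Then
$$\mathbb E\{\mathbb E(K_T^g\mid O_v,\ v\in S)\}^2\le C\|g\|_{2+c}^2\,\bar\pi_N^{-s_1}d^{\,s_0+s_1-1}. \tag{A.4}$$
The bound improves by a factor $r_e^2$ if some leaf is outside $S$. It improves by a factor $d^{-1/2}$ if $T$ is branched and $S$ consists of the root and all leaves.

*Proof.* The injective norm of a tensor is the supremum of its multilinear form over unit vectors. We use three facts.

(i) A tensor of order $k$ with injective norm at most one has Frobenius norm at most $d^{(k-1)/2}$. To see this, fix $k-1$ indices and sum over the last.

(ii) The injective norm is submultiplicative when two tensors are contracted along one index.

(iii) For independent copies of $Z$ and $q\ge2$, $\|D[Z_1,\dots,Z_k]\|_q\le C_q\|D\|_F$. Indeed, sub-Gaussianity of $Z_k$ and Minkowski's inequality bound the left side by $C_q(\sum_j\|D[Z_1,\dots,Z_{k-1},\mathbf e_j]\|_q^2)^{1/2}$, where $\mathbf e_j$ are the coordinate vectors. Induction gives the claim.

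Integrate out the vertices outside $S$. A leaf gives $\mu$. An internal vertex of degree $e$ gives $M_e=\mathbb E(AZ^{\otimes e})$. A root of degree $e$ gives $\mathbb E(\pi gZ^{\otimes e}/\hat o)$. Their injective norms are at most $Cr_e$, $C$ and $C\|g\|_2$, respectively.

Each connected component of the integrated vertices is thus a multilinear form in the $Z_v$ at its $k$ neighbors in $S$. These neighbors are distinct because $T$ is a tree. Count each edge inside $S$ as a further component with $k=2$. Again because $T$ is a tree, $\sum(k-1)=|S|-1$ over all components. By (i)–(iii), each form has $L_q$ norm at most $C_qd^{(k-1)/2}$ times the product of the injective norms of its vertices.

Given $X$, the squared weight of a vertex in $S$ has mean equal to a moderate variable times $1$ for an internal vertex, $\bar\pi_N^{-1}$ for a leaf, and $g^2\bar\pi_N^{-1}$ for the root. Hölder's inequality now gives (A.4) and its first refinement.

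For the second refinement, take an internal vertex of degree $e\ge3$. With an independent copy $(A',Z')$,
$$\|M_e\|_F^2=\mathbb E\{AA'(Z^TZ')^e\}\le Cd^{e/2}.$$
Its component is obtained by applying a linear map to each index of $M_e$. The $l$th branch ends in $k_l\ge1$ vertices of $S$, with $\sum_lk_l=k$. By (i) and (ii), its map from $\mathbb R^d$ to tensors of order $k_l$ has norm at most $Cd^{(k_l-1)/2}$. The squared Frobenius norm of the component is therefore at most $Cd^{e/2+k-e}\le Cd^{k-3/2}$, in place of $Cd^{k-1}$. ∎

Let $\zeta_l=\Delta_lZ_l-\mu$, and let $\mathbb U_{-i}$ denote the average over distinct indices $l_1,\dots,l_j\ne i$. Define
$$\Lambda_i=\sum_{j=0}^L\frac{(-1)^j}{j!}\,\mathbb U_{-i}\prod_{s=1}^jZ_i^T\Gamma\zeta_{l_s}.$$
A subscript $i$ on a function denotes evaluation at $X_i$.

**Lemma A.3 (The estimated weights).** For every $g$,
$$\operatorname{Var}\Big(\frac1N\sum_i\frac{R_ig_i\hat\omega_i}{\hat o_i}\Big)+\frac1N\,\mathbb E\Big(\frac{R_1g_1\hat\omega_1}{\hat o_1}\Big)^2\le C\|g\|_{2+c}^2\,v_L^2. \tag{A.5}$$
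If $r_e\to0$, then $\mathbb E\{R_1(\hat\omega_1-\Lambda_1)^2/\hat o_1^2\}=o(Nv_L^2)$.

*Proof.* The average in (A.5) is a linear combination of $U$-statistics with kernels $K_T^g$. In Hoeffding's decomposition, the component indexed by $S\neq\emptyset$ has second moment at most $CN^{-|S|}$ times (A.4). This is at most
$$C\|g\|_{2+c}^2\,d^{-1}\kappa^{s_1}(d/N)^{s_0}. \tag{A.6}$$
For $1\le s_1\le L+1$ we have $d^{-1}\kappa^{s_1}=\kappa^{s_1-1}/\bar n\le Cv_L^2$. For $s_1=0$, (A.6) is at most $C\|g\|_{2+c}^2/N$. This bounds the variance.

Next decompose $\hat\omega_1$ conditionally on $O_1$. Its components correspond to the sets $S$ that contain the root. After multiplication by $R_1g_1/\hat o_1$, each has second moment at most $N$ times (A.6). This proves (A.5).

Now take $g\equiv1$ and $r_e\to0$. A component has second moment $o(Nv_L^2)$ in each of three cases:

* $s_0\ge1$, because $d/N\to0$.
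* $S$ omits a leaf, because of the factor $r_e^2$.
* $T$ is branched and $S$ consists of the root and its $j\ge2$ leaves, because $\kappa^jd^{-1/2}=\kappa^{j-1/2}\bar n^{-1/2}$.

The remaining components come from unbranched trees, with $S$ consisting of the root and all leaves. Unbranched trees are exactly those generated by the terms $(-\beta_1^TZ)^j/j!$ of (3.2). Integrating their internal vertices and centering their leaves gives $\Lambda_1$. ∎

**Lemma A.4 (The leading weights).** For each $q\ge2$, $\mathbb E(|\Lambda_1-1|^q\mid O_1)$ is at most $\{\mathcal E_L(\kappa)-1\}^{q/2}$ times a moderate function of $X_1$. If $r_e\to0$ and $f(X)$ is moderate, then
$$\frac1{\bar n}\sum_iR_i\chi_i\to_p0,\qquad \chi_i:=f_i\,\frac{\Lambda_i^2-\mathcal E_L(\ell_i)}{\mathcal E_L(\kappa)}. \tag{A.7}$$

*Proof.* Put $y_{il}=Z_i^T\Gamma\zeta_l/(N\sqrt\kappa)$. Let $e_{ij}$ be the $j$th elementary symmetric polynomial in $(y_{il})_{l\ne i}$. Then
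$$\Lambda_i=1+\sum_{j=1}^L\{1+O(N^{-1})\}(-\sqrt\kappa)^je_{ij}.$$
Given $O_i$, the $y_{il}$ are independent and centered, and
$$\sum_{l\ne i}\mathbb E(|y_{il}|^q\mid O_i)\le C_q(\|Z_i\|^2/d)^{q/2}\,\bar n^{1-q/2}\qquad(q\ge2). \tag{A.8}$$
Newton's identities express $e_{ij}$ as a fixed polynomial in the power sums $\sum_ly_{il}^k$. Rosenthal's inequality and (A.8) bound the conditional moments of these sums by moderate functions. This proves the first claim.

For (A.7) we may pass to subsequences. If $\kappa\to0$, then $\Lambda_i\to1$ and $\ell_i\to0$ in all moments, given $R_i=1$, and (A.7) follows. Suppose instead that $\kappa\ge c$. Then $d\to\infty$ and $\bar\pi_N\to0$. By (A.2), $\bar\pi_N\Gamma\operatorname{Cov}(\zeta)\Gamma\to I$ in operator norm and $\ell_i=\{1+o(1)\}\|Z_i\|^2/\bar n$.

In the second moment of (A.7), the diagonal terms contribute $O(1/\bar n)$. It remains to show that $\mathbb E(\chi_1\chi_2\mid R_1=R_2=1)\to0$. Under this conditioning, $y_{12}$ and $y_{21}$ are $O(\bar n^{-1/2})$ in every $L_q$, so all moments of $\chi_1\chi_2$ remain bounded.

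Condition further on $X_1,X_2$. The sums $\sum_{l>2}y_{1l}$ and $\sum_{l>2}y_{2l}$ have variances $\ell_i/\kappa+o_p(1)$ and covariance $O_p(d^{-1/2})$. By (A.8) and Lyapunov's theorem, their joint law is asymptotically that of $(\sqrt{\ell_i/\kappa}\,G_i)_{i=1,2}$, with independent standard normal $G_i$. Also by (A.8), the second power sums equal $\ell_i/\kappa+o_p(1)$, and the higher ones tend to zero.

Newton's identities now give the classical Hermite limit of symmetric polynomials. That is, $(\Lambda_1,\Lambda_2)/\sqrt{\mathcal E_L(\kappa)}$ has asymptotically the conditional law of
$$\mathcal E_L(\kappa)^{-1/2}\sum_{j\le L}(-1)^j(\ell_i^j/j!)^{1/2}\,\mathcal H_j(G_i),\qquad i=1,2.$$
These two variables are independent, with second moments $\mathcal E_L(\ell_i)/\mathcal E_L(\kappa)$. Uniform integrability completes the proof. ∎

For the lower bounds, give the statistician exactly $n=\lceil\bar n+\bar n^{2/3}\rceil$ labeled pairs. In $\mathcal P_N$, both $\bar\pi_N$ and the law of $X\mid R=0$ are known. The original data can therefore be simulated from these pairs, except on an event of probability $o(1)$. It suffices to prove lower bounds in this experiment.

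The next lemma uses Ingster's second-moment method [23]. Hiding a signal in a high Hermite coefficient along a random direction is an idea from non-Gaussian component analysis and single-index models [24, 25]. Here the same direction also drives the selection bias.

**Lemma A.5 (Least favorable priors).** Fix $L\ge0$ and $h_0>0$. Let $p'\le p$, $\varkappa=p'/n$ and $v=\{\mathcal E_L(\varkappa)/n\}^{1/2}$, with $\varkappa\ge c$ if $L\ge1$. Suppose that $\rho\to0$ and $\tau:=v/\rho^L\to0$. There are priors indexed by $|h|\le h_0$ with the following properties.

(i) With prior probability tending to one, the PS is logistic, $\|1-\pi/\hat\pi\|_2\le C\rho$, $\|m\|_4\le Ch_0\tau$, and $1-o(1)\le\sigma^2\le1$. Moreover, $\theta_0/v\to h$ in prior probability.

(ii) Let $\bar P_h$ be the mixture law of the $n$ pairs, and let $\mathcal L_h=d\bar P_h/d\bar P_0$. There is an event $\mathcal A$, with probability tending to one under each $\bar P_h$, such that $\limsup\bar E_0(1_{\mathcal A}\mathcal L_h^2)\le e^{h^2}$.

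*Proof.* For $L=0$, take $\pi=\hat\pi$ and $Y\sim\mathcal N(h/\sqrt n,1)$.

Let $L\ge1$, so that $\bar\pi_N\to0$. Only the first $p'$ coordinates of $X$ are perturbed, and we suppress the others. Draw $t\sim\mathcal N(0,\rho^2I/p')$ and let $X\mid R=1\sim\mathcal N(t,I)$. Then $o=\hat o\exp(t^TX-\|t\|^2/2)$ and $\|t\|/\rho\to_p1$. This gives the claims about the PS.

Write $\mathbf X$ for the labeled design matrix and $\xi$ for the mean of its rows. The posterior of $t$ given $\mathbf X$ is
$$\mathcal N(\alpha\xi,\ \alpha I/n),\qquad \alpha=\frac{\rho^2}{\rho^2+\varkappa}\to0.$$

**Case $L=1$.** Put $\lambda_h=h/\{\alpha\sqrt{n(1+\varkappa)}\}$. Let $b=-\lambda_ht+b'$, where $b'\sim\mathcal N\{0,(\lambda_{h_0}^2-\lambda_h^2)\alpha I/n\}$ is independent of $t$. Take $m(x)=hv+b^Tx$ with standard normal noise.

Since $\lambda_{h_0}\rho\le h_0\tau$ and $\alpha\varkappa\le\rho^2$, we have $\|b\|\le Ch_0\tau$ with probability tending to one. Also $\theta_0=hv+\bar\pi_Nb^Tt=\{h+o_p(1)\}v$. This proves (i).

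Given $\mathbf X$, the outcome vector is normal. Its covariance $I+\lambda_{h_0}^2(\alpha/n)\mathbf X\mathbf X^T$ does not depend on $h$. Its mean is $hu$, where $u_i=(1+\varkappa-X_i^T\xi)/\sqrt{n(1+\varkappa)}$. Hence $\bar E_0(\mathcal L_h^2\mid\mathbf X)\le\exp(h^2\|u\|^2)$. The residuals $X_i-\xi$ are independent of $\xi$, so
$$\|u\|^2\overset d=\frac{(1+\varkappa-\|\xi\|^2)^2+\|\xi\|^2\chi^2_{n-1}/n}{1+\varkappa}.$$
Now $\|\xi\|^2=\varkappa+\rho^2+O_p(\sqrt{\varkappa/n})=\varkappa+o_p(1)$. Thus $\|u\|\to_p1$, which proves (ii).

**Case $L\ge2$.** Put
$$\tau_j=\frac{h(-\varkappa/\rho)^j}{\{j!\,n\,\mathcal E_L(\varkappa)\}^{1/2}},\qquad 0\le j\le L.$$
Then $|\tau_j|\le C|h|\tau$ and $n\sum_j\tau_j^2\alpha^j\le h^2$. Choose $f$ with $\mathbb E\{f(G)\mathcal H_j(G)\}=\tau_j$ for $j\le L$ and $\sup|f|\le C|h|\tau$. A polynomial of degree $L$ restricted to $[-1,1]$ will do, because the corresponding Gram matrix is invertible. Let $Y\in\{-1,1\}$ have conditional mean
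$$m_t(x)=f(t^Tx/\|t\|-\|t\|).$$

Define $F_k(y)=\mathbb E\{f(G+y)\mathcal H_k(G)\}$. Then $F_k'=\sqrt{k+1}\,F_{k+1}$ and $\sum_kF_k(y)^2\le\sup f^2$. Taylor's theorem gives
$$\theta_0=(1-\bar\pi_N)F_0(-\|t\|)+\bar\pi_N\tau_0,\qquad
F_0(-\|t\|)=\sum_{j\le L}\frac{\tau_j(-\|t\|)^j}{\sqrt{j!}}+O_p(\tau\rho^{L+1}).$$
Hence $\theta_0=\{h+o_p(1)\}v$, and (i) holds.

Under $\bar P_0$, the outcomes are independent fair signs. Therefore
$$\bar E_0\mathcal L_h^2=\mathbb E\prod_{i=1}^n\{1+m_t(X_i)m_{t'}(X_i)\},$$
where $t,t'$ are independent draws from the posterior given $\mathbf X$.

Given $(t,t')$, the density of $\mathbf X$ relative to the standard normal law is proportional to $\exp\{n(t+t')^T\xi-n\alpha\|\xi\|^2/2\}$. Thus the residuals keep their usual law, while $\xi$ is normal with mean $\nu=(t+t')/(1+\alpha)$ and covariance $I/\{n(1+\alpha)\}$.

The product is nonnegative and depends only on the projections of the $X_i$ onto the plane spanned by $t$ and $t'$. The joint density of these projections is at most $1+\alpha$ times their density under i.i.d. $\mathcal N(\nu,I)$ sampling. Mehler's formula therefore gives
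$$\bar E_0\mathcal L_h^2\le(1+\alpha)\,\mathbb E e^{n\Theta},\qquad \Theta=\sum_{k\ge0}q^kF_k(y_1)F_k(y_2), \tag{A.9}$$
where
$$q=\frac{t^Tt'}{\|t\|\|t'\|},\qquad y_1=\frac{q\|t'\|-\alpha\|t\|}{1+\alpha},\qquad y_2=\frac{q\|t\|-\alpha\|t'\|}{1+\alpha}.$$

The coordinate pairs of $(t,t')$ are i.i.d. Gaussian with correlation $\alpha$. Put $\eta=\min(1,|q-\alpha|+y_1^2+y_2^2)$. Bernstein's inequality for $\|t\|^2$, $\|t'\|^2$ and $t^Tt'$ gives
$$\mathbb P(\eta>s)\le Ce^{-cp's^2}. \tag{A.10}$$

Fix $\epsilon>0$. If $\eta<1$ and $k\le L$, Taylor's theorem gives
$$F_k(y_i)^2\le(1+\epsilon)\tau_k^2+C_\epsilon\sum_{j=k+1}^L\tau_j^2\eta^{j-k}+C_\epsilon\tau^2\eta^{L+1-k}.$$
Moreover, $|q|\le\alpha+\eta$, so the terms of $\Theta$ with $k>L$ sum to at most $C\tau^2(\alpha+\eta)^{L+1}$. Apply Young's inequality to the mixed powers of $\alpha$ and $\eta$. This yields
$$n\Theta\le(1+2\epsilon)h^2+C_\epsilon\big(n\tau^2\alpha^{L+1}+n\tau_1^2\eta+n\tau^2\eta^2\big).$$
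The same bound holds when $\eta=1$, because $|\Theta|\le C\tau^2$.

Since $\varkappa\ge c$, we have $n\tau^2\alpha^L\asymp1$. It follows that $n\tau^2\alpha^{L+1}\to0$ and $n\alpha^2\ge n\alpha^L\to\infty$. Hence $n\tau_1^2\le h^2/\alpha=o(\sqrt{p'})$. Also $n\tau^2=o(p')$. By (A.10), the exponential of the error terms has mean tending to one. Letting $\epsilon\to0$ in (A.9) proves (ii). ∎

### A.2 Proofs of the main statements

*Proof of Theorem 3.1.* By (A.1), $\ell\asymp\kappa\|Z\|^2/d$. The variable $\|Z\|^2/d$ is moderate and its mean is bounded below. The argument for (A.1) then gives $\mathbb E(\ell^j/\pi)\asymp\kappa^j/\bar\pi_N$. Hence $V_{N,L}\asymp Nv_L^2$.

Let $S_N$ be the average on the right of (3.4), and put $g=m-\hat m$. Then
$$\hat\theta_L-\theta_0-S_N=\frac1N\sum_i\frac{R_ig_i\hat\omega_i}{\hat o_i}-\frac1N\sum_i(1-R_i)g_i.$$
Since $\mathbb E(\hat\omega_i\mid O_i)=\omega_L(X_i)$, Lemma A.1 bounds the mean of this difference. By (A.5), its variance is at most $Cc_\mu^2v_L^2$. This proves (3.4).

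The weights depend only on $O_1,\dots,O_N$. Given these, the $\varepsilon_i$ are independent and centered. Thus (A.5) with $g\equiv1$ gives $\mathbb ES_N^2\le Cv_L^2$, which proves (b).

For (a), put $W_i^\circ=\Lambda_i/\pi_i$ and write
$$\hat W_i-W_i^\circ=\frac{\hat\omega_i-\Lambda_i}{\hat o_i}+\frac{\Lambda_i}{\pi_i}\Big(\frac{\pi_i}{\hat\pi_i}-1\Big)+(1-\Lambda_i).$$
Lemma A.3 controls the first term. For the second, use Lemma A.4 and $\|1-\pi/\hat\pi\|_4\to0$, which follows from $r_e\to0$ by interpolation. For the third, Lemma A.4 gives $\mathbb E\{R_i(1-\Lambda_i)^2\}\le C\bar\pi_N\kappa\,\mathcal E_L(\kappa)$, and $\bar\pi_N\kappa=d/N\to0$. Together these give
$$\mathbb E\{R_i(\hat W_i-W_i^\circ)^2\}=o(V_{N,L}). \tag{A.11}$$
By (3.4), (3.5) and (A.11),
$$\hat\theta_L-\theta_0=\frac1N\sum_i(m_i-\theta_0)+\frac1N\sum_iR_iW_i^\circ\varepsilon_i+o_p(v_L).$$
Lemma A.4 with $f=\sigma^2\bar\pi_N^2/\pi^2$ shows that
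$$\frac1N\sum_iR_iW_i^{\circ2}\sigma_i^2=\mathbb E\{\sigma^2\mathcal E_L(\ell)/\pi\}+o_p(V_{N,L}). \tag{A.12}$$
The moment bound in that lemma also gives
$$\sum_i|R_iW_i^\circ/(Nv_L)|^{2+c}=O_p(\bar n^{-c/2}). \tag{A.13}$$

Scale both averages by $(N/V_{N,L})^{1/2}$. By (A.12), (A.13) and Lyapunov's theorem, the conditional characteristic function of the second differs by $o_p(1)$ from that of a normal law with nonrandom variance. The first average is a function of the conditioning variables and satisfies Lyapunov's moment bound. The two variances sum to one. This proves (a). ∎

*Proof of Theorem 3.2.* Let $\psi_i=m_i-\theta_0+R_iW_i^\circ\varepsilon_i$. The mean squared difference between $\psi_i$ and the bracket defining $\hat V_L$ is at most
$$C(\hat\theta_L-\theta_0)^2+\frac CN\sum_i\big\{g_i^2+R_i\hat W_i^2g_i^2+R_i(\hat W_i-W_i^\circ)^2\varepsilon_i^2\big\}.$$
This is $o_p(V_{N,L})$ by Theorem 3.1, (A.5), (A.11) and $c_\mu\to0$.

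It remains to treat $N^{-1}\sum_i\psi_i^2$. First, $N^{-1}\sum_i(m_i-\theta_0)^2=\operatorname{Var}(m)+o_p(1)$. Second, the cross term has mean zero and variance $O(V_{N,L}/N)$. Third, (A.13) and the conditional von Bahr–Esseen inequality give $N^{-1}\sum_iR_iW_i^{\circ2}(\varepsilon_i^2-\sigma_i^2)=o_p(V_{N,L})$. The result now follows from (A.12). ∎

*Proof of Theorem 4.1.* **Upper bounds.** Theorem 3.1 applies along every sequence of laws in $\mathcal P_N$, so its conclusions are uniform over the class. This gives the upper bound in (a).

In this class, $\bar\pi_N/\pi\to1$ in all moments. If $\kappa\ge c$, then also $\ell/\kappa\to1$ in all moments, by (A.2) and concentration of $\|X\|^2/p$. If $\kappa\to0$, then $\ell\to0$. In either case,
$$V_{N,L}/N=\{\mathbb E\sigma^2(X)+o(1)\}\,v_L^2. \tag{A.14}$$
Since $\sigma^2\le1$, this gives the upper bound in (b).

**Lower bound in (a).** We first obtain the lower bound $u_L=\min(v_L,r_\mu r_e^L)$ for each fixed $L$. For $L\ge1$ we may assume that $u_L>3\bar n^{-1/2}$, since otherwise the bound $u_0=\bar n^{-1/2}$ suffices. Then $\kappa>2$, and there is $p'\in[n,p]$ for which the quantity $v$ of Lemma A.5 is of order $u_L$.

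Apply the lemma with $\rho$ a small constant multiple of $r_e$. Then $\tau\le Cr_\mu\to0$. If $h_0\le1/2$ is small enough, the priors at $h=0$ and $h=h_0$ give mass $1-o(1)$ to $\mathcal P_N$. Their targets are separated by $\{h_0+o_p(1)\}v$. The total variation distance between their mixtures is at most $\frac12(e^{h_0^2}-1)^{1/2}+o(1)<1/2$. Any estimator therefore errs by at least $h_0v/3$ with probability at least $1/5$ under some law in the class.

By the definition of $L_*$, we have $u_{L_*}=v_{L_*}$ and $u_{L_*+1}=r_\mu r_e^{L_*+1}$. This accounts for two of the three terms of $\mathfrak r_N$.

The term $r_\mu\delta_e$ follows from a random-sign construction of the kind used in [4]. Partition $\mathbb R^p$ into pairs of cells of equal Gaussian mass. Let $s(x)$ take opposite signs on the two cells of each pair, with the signs chosen independently across pairs. Put $\delta=\delta_e/2$. Give $X\mid R=1$ the density $1+\delta s$ relative to $\mathcal N(0,I)$, and let $Y\in\{-1,1\}$ have conditional mean $r_\mu s$. This law belongs to $\mathcal P_N$ and has $\theta_0=\bar\pi_N\delta r_\mu$.

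Averaging over a sign turns $(1+\delta s)(1+r_\mu sy)$ into $1+\delta r_\mu y$. As the partition is refined, the probability that two labeled observations share a pair tends to zero. The mixture then converges in total variation to the law with $\pi=\hat\pi$ and $m\equiv\delta r_\mu$. The two targets differ by at least $\delta r_\mu/2$. This completes the proof of (a).

**Lower bound in (b).** Pass to a subsequence on which $\kappa\to0$ or $\kappa\ge c$. If $\kappa\to0$ or $L=0$, use the priors of level zero. Otherwise apply Lemma A.5 with $p'=p$, choosing $\rho=o(r_e)$ so that $\tau=o(r_\mu)$. This is possible because $v_L=o(r_\mu r_e^L)$. In both cases $v/v_L\to1$, and for every $h_0$ the priors give mass $1-o(1)$ to $\mathcal P_N$.

Let $S=\hat\theta_L/v_L$, computed from the simulated original data. By Theorem 3.1(a) and (A.14), $S\to_d\mathcal N(h,1)$ under $\bar P_h$. For any bounded continuous $\varphi$, Lemma A.5(ii) then gives
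$$\limsup\bar E_0\big[1_{\mathcal A}\{\mathcal L_h-\varphi(S)\}^2\big]\le e^{h^2}-2\,\mathbb E\varphi(G+h)+\mathbb E\varphi(G)^2=\mathbb E\{e^{hG-h^2/2}-\varphi(G)\}^2.$$
The right side can be made arbitrarily small. Hence $\mathcal L_h-e^{hS-h^2/2}\to0$ in $\bar P_0$-probability, and the mixture experiments converge to $\{\mathcal N(h,1):|h|\le h_0\}$.

By the Hájek–Le Cam asymptotic minimax theorem [26, Section 3.11], the limiting minimax risk is at least that of estimating $h$ in this Gaussian experiment. Our loss is bounded and uniformly continuous, so neither the error $\theta_0/v_L-h=o_p(1)$ nor the prior mass outside $\mathcal P_N$ affects the limit. As $h_0\to\infty$, the Gaussian minimax risk increases to $\mathbb E\min(G^2,B)$. ∎

## References

1. Zhang, Y., Chakrabortty, A. and Bradic, J. (2023). Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. *Information and Inference* 12. arXiv:2104.06667.
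2. Kallus, N. and Mao, X. (2020). On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. arXiv:2003.12408.
3. Testa, L., Xu, Q., Lei, J. and Roeder, K. (2025). Semiparametric semi-supervised learning for general targets under distribution shift and decaying overlap. arXiv:2505.06452.
4. Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
5. Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
6. Zhang, Y., Chakrabortty, A. and Bradic, J. (2023). The decaying missing-at-random framework: model doubly robust causal inference with partially labeled data. arXiv:2305.12789.
7. Wang, Y. and Shah, R. D. (2020). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. arXiv:2011.08661.
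8. Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.
9. Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
10. Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
11. Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.
12. Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics* 45.
13. Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.
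14. Liu, N., Li, C., Gu, Y. and Liu, L. (2026). Stabilized higher-order influence functions: statistical theory of a class of bilinear forms. arXiv:2607.04743.
15. Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.
16. Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
17. Jiang, K., Mukherjee, R., Sen, S. and Sur, P. (2022). A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. arXiv:2205.10198.
18. Celentano, M. and Wainwright, M. J. (2023). Challenges of the inconsistency regime: novel debiasing methods for missing data models. arXiv:2309.01362.
19. Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.
20. Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
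21. Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis* 20.
22. Tan, Z. (2020). Regularized calibrated estimation of propensity scores with model misspecification and high-dimensional data. *Biometrika* 107.
23. Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
24. Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
25. Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.
26. van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
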